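# Identifiability of adaptive histories on phylogenies with convergent regimes and fossils

Claude

*Autonomous unpublished manuscript*

**Summary.** Adaptation is commonly modelled by an Ornstein–Uhlenbeck process whose optimum shifts at the nodes of a phylogeny. The histories that cannot be told apart have been classified when the tree is ultrametric, the shifts are parsimonious and no optimum is reached twice. We remove all three restrictions, for every topology and generic ages. A min–max formula gives the dimension of any linear hypothesis on the optima. It yields a complete classification of equivalent models, decidable in polynomial time, and a necessary and sufficient condition for identifying a history in which each regime covers at least two branches. Ambiguity is governed by the number $r$ of regimes, whatever the number of shifts. On a binary tree, two indistinguishable histories with $r$ regimes differ by fewer than $8r$ shifts, and most histories with more than $(1+\varepsilon)r\log r$ shifts are identifiable. On birth–death trees, maximum likelihood recovers all but a prescribed fraction of the branchwise shifts, at a noise level that does not depend on the number of species or of shifts.

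## 1 Introduction

### 1.1 Motivations: Convergent Adaptation

Some of the best evidence for adaptation comes from lineages that independently reach the same phenotype, such as the anoles of the Greater Antilles (Mahler et al., 2013). Such a history has many shifts among few selective regimes. Its reconstruction is meaningful only if the traits of the sampled species determine it, at least in principle. We describe exactly when they do, and what fossils add.

### 1.2 Painted Processes on a Tree

In the model of Hansen (1997) and Butler and King (2004), the branches are painted with regimes, and each regime has an optimum. Along a branch $e$ with optimum $\beta_e$, the trait follows the Ornstein–Uhlenbeck (OU) equation
$$dX_t=-\alpha(X_t-\beta_e)\,dt+\sigma\,dB_t .$$
A shift of size $\Delta$ at age $a$ moves the means of its extant descendants by $\Delta(1-e^{-\alpha a})$. If every shift creates a new regime, the free size $\Delta$ absorbs the factor $1-e^{-\alpha a}$. If regimes recur, the sizes are tied to each other, and the ages leave a trace in the tip means. Our results exploit this trace.

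### 1.3 Scope of this article

**State of the Art.** Ho and Ané (2014) gave examples where the positions or the number of shifts cannot be identified. For a known painting of an ultrametric tree, they showed that the root state and the optima are confounded when all regimes are connected. They also observed that a disconnected regime, or fossils, can help.

The closest work is that of Bastide, Mariadassou and Robin (2017). They consider ultrametric trees and parsimonious shifts, and assume no homoplasy, that is, no convergence. They show that the distinct models correspond to tree-compatible partitions of the tips, and they count them. The average number of equivalent allocations of $K$ shifts on $n$ tips diverges when $K\gg\sqrt n$, which leads them to impose $K<\sqrt n$.

Later methods handle several traits (Khabbazian et al., 2016; Bastide et al., 2018) or shifts in variance (Zhang, Ho and Kenney, 2023). In a related drift model, Gill et al. (2017) obtain identifiability by restricting the changes allowed at a node. Ingram and Mahler (2013) and Khabbazian et al. (2016) search for convergent regimes by stepwise merging. To our knowledge, the equivalent models have not been classified in the presence of convergence or of fossils.

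**Our contribution.** We assume that shifts occur at nodes and that the ages are generic.

1. We compute the dimension of every linear hypothesis on the optima (Theorem 3.1), and determine when two hypotheses define the same model (Theorem 3.2). The answer depends neither on the ages nor on $\alpha$, and can be found in polynomial time.
2. We characterize the identifiable paintings among those in which each regime covers at least two branches (Theorem 3.3). It is enough that every regime be carried by two tips, one of which is a fossil. On a binary tree, it is also enough that the regimes be well connected by shifts.
3. We bound the ambiguity of any history by its number of regimes (Corollary 3.2), and count the distinct models when shifts are numerous (Proposition 3.2). Identifiable histories can have more shifts than there are species.
4. We show that recovery is stable under noise on birth–death trees (Theorem 4.1).

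Tree-compatible partitions, which index the models of Bastide et al. (2017), reappear here as the only obstructions to identifiability. The proof starts from a classical first-order condition on matrices of maximal rank (Flanders, 1962; Lovász, 1989). We apply it to the node ages, in the spirit of the stress argument of Connelly (2005).

**Outline.** Section 2 sets up the model. Section 3 contains the identifiability theory, and Section 4 treats noisy data. Two technical proofs are given in the appendices.

## 2 Statistical Modeling

### 2.1 Probabilistic Model

**Tree Parametrization.** Let $\mathcal T$ be a known rooted tree with $n\ge2$ tips. The root has at least two children. Other internal nodes may have any positive number of children, so a dated event inside a branch can be represented by a node. The tree is *binary* if every internal node has two children.

Above the root we add a *stem* $e_0$, which joins it to a fictive node $o$ of infinite age. The other branches are *proper*, and $E$ is the set of all branches. The *leaves* are the tips together with $o$. The branch above node $v$ is $e(v)$, and the branch above a proper branch $e$ is $\mathrm{pa}(e)$.

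Node $v$ has age $a_v$, and ages strictly decrease from parent to child. A tip is *extant* if its age is zero, and is a *fossil* otherwise. We call the tree *ultrametric* if all tips are extant. Put
$$z_v=e^{-\alpha a_v},\qquad u_v=1-z_v,\qquad z_o=0,\qquad u_o=1 .$$

**Histories and Shifts.** A *history* is a vector $\beta\in\mathbb R^E$ of optima. Its shift on a proper branch $e$ is $\Delta_e(\beta)=\beta_e-\beta_{\mathrm{pa}(e)}$.

**Trait Values.** The root value has law $\mathcal N(\beta_{e_0},\gamma^2)$, where $\gamma^2=\sigma^2/(2\alpha)>0$. The vector $Y$ of tip values is then Gaussian with covariance $\gamma^2R$, where $R_{ij}=e^{-\alpha d_{ij}}$ and $d_{ij}$ is the tree distance. This covariance determines $\alpha$ and $\gamma$. Identifiability is therefore a question about the mean.

### 2.2 Linear Regression Point of View

**Design Matrix.** For a branch $e$ with upper end $p$ and lower end $v$, let $w_e=z_v-z_p$. Let $T_e\in\mathbb R^n$ be the indicator of the tips below $e$. The OU equation gives $z_v\mathbb E X_v=z_p\mathbb E X_p+w_e\beta_e$, where the first term on the right is zero for the stem. Hence $z_v\mathbb EX_v$ equals
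$$\varphi_v(\beta)=\sum_{e\text{ on the path from }o\text{ to }v}w_e\beta_e .$$
At the tips this reads
$$(z_i\,\mathbb EY_i)_i=M\beta,\qquad M\beta=M(z)\beta=\sum_{e\in E}w_e\beta_eT_e. \tag{2.1}$$
Two histories give the same law to $Y$ if and only if they have the same image under $M$.

**Hypotheses and Paintings.** A *hypothesis* is a linear subspace $V\subset\mathbb R^E$ that does not depend on the ages. Its *model* is $MV$.

A *painting* $c$ is a partition of $E$ into $r$ *regimes*, which need not be connected. It defines the hypothesis $V_c$ of histories that are constant on each regime. It has a shift on $e$ if $e$ and $\mathrm{pa}(e)$ belong to different regimes. The regime of a tip $i$ is that of $e(i)$. A free root mean corresponds to giving the stem its own regime.

**Partitions of the Leaves.** For a set $A$ of leaves, let $\mathcal T[A]$ be the smallest subtree containing $A$.

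**Definition 2.1 (Convex Partition).** A partition $P$ of the leaves is *convex*, or tree-compatible, if the subtrees $\mathcal T[A]$, $A\in P$, have no node in common. We write $S_P$ for the set of their branches. A block, or its subtree, is *anchored* if it has at least two leaves and contains $o$ or a fossil. We define two spaces:

- $B_P\subset\mathbb R^n$ consists of the vectors that are constant on each block and zero on the block of $o$.
- $C_P\subset\mathbb R^E$ consists of the histories that are constant on each subtree $\mathcal T[A]$ and zero on the anchored ones. They are unconstrained outside $S_P$.

**Lemma 2.1 (Partitions and Subspaces).**

(i) *$B_P$ has dimension $|P|-1$ and is spanned by the vectors $T_e$, $e\notin S_P$.*

(ii) *$M(z)C_P\subset B_P$ for every $z$.*

(iii) *For every subspace $L\subset\mathbb R^n$, there is a unique convex partition $P(L)$ such that $S_{P(L)}=\{e:T_e\notin L\}$. Moreover $B_{P(L)}\subset L$.*

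*Proof.* (i) The dimension is clear. A branch outside $S_P$ separates no block, so its vector $T_e$ lies in $B_P$. Conversely, extend $b\in B_P$ to a function on the nodes that vanishes at $o$ and is constant on each $\mathcal T[A]$. Then $b$ is the sum of the $T_e$ weighted by the increments of this function, and these increments vanish on $S_P$.

(ii) If $\beta$ equals $x$ on $\mathcal T[A]$, then $\varphi_v(\beta)-xz_v$ is constant on that subtree. Either $x=0$, or all leaves of $A$ have $z_v=1$. In both cases $\varphi$ is constant on $A$. Finally $\varphi_o=0$.

(iii) At an internal node $v$, the vector $T_{e(v)}$ is the sum of the $T_f$ over the branches $f$ leaving $v$. So $v$ cannot be incident with exactly one branch of $\{e:T_e\notin L\}$. Each component of this set of branches is thus the subtree spanned by the leaves it contains. These sets of leaves, with the remaining leaves as singletons, form $P(L)$. The inclusion follows from (i). ∎

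**Generic Ages.** The *free coordinates* of $z$ are those of the internal nodes and of the fossils. Formula (2.1) makes sense for all real values of these coordinates, and is affine in them.

**Definition 2.2 (Generic Tree).** We call $z$ *generic for $V$* if, for every convex partition $P$, it maximizes $\dim(M(z)V+B_P)$ over all values of the free coordinates. The tree is *generic* if $z$ is generic for $V_c+V_{c'}$, for all paintings $c$ and $c'$, equal or not.

**Remark 2.1.** These are finitely many rank conditions, so they hold outside the zero set of one non-zero polynomial. For each $\alpha$, almost all ages are therefore generic. If the non-zero finite ages are linearly independent over $\mathbb Q$, the polynomial becomes a non-trivial real exponential sum in $\alpha$. The tree is then generic for all but finitely many $\alpha$.

## 3 Identifiability and Complexity of a Model

### 3.1 Dimension of a Model

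For a hypothesis $V$ and a convex partition $P$, set
$$f_V(P)=|P|-1+\dim V-\dim(V\cap C_P).$$
By Lemma 2.1, for every $z$,
$$\dim MV\le\dim M(V\cap C_P)+\dim V-\dim(V\cap C_P)\le f_V(P). \tag{3.1}$$
The next lemma shows that nothing else can lower the dimension of a generic model.

**Lemma 3.1 (Rigidity).** *Let the free coordinates of $z$ be real numbers different from $1$. Put $L=M(z)V$ and $P=P(L)$. Assume that, with $P$ held fixed, no change of a single free coordinate increases $\dim(M(z)V+B_P)$. Then*
$$\{\delta\in V:M\delta\in B_P\}=V\cap C_P\qquad\text{and}\qquad\dim L=f_V(P).$$

*Proof.* Let $\delta\in V$ satisfy $M\delta\in B_P$. A real vector space is not a finite union of proper subspaces. So we can choose $\lambda\in L^\perp$ such that $\Lambda_e=\langle\lambda,T_e\rangle$ is non-zero for all $e\in S_P$. Outside $S_P$ we have $\Lambda_e=0$. At every internal node $v$,
$$\Lambda_{e(v)}=\sum_{f\text{ leaving }v}\Lambda_f. \tag{3.2}$$

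*Step 1: a second conservation law.* Consider the map $G:(x,b)\mapsto Mx-b$ on $V\times B_P$. Its image is $L$, and $y=(\delta,M\delta)$ lies in its kernel. Adding $t$ to a free coordinate $z_v$ turns $G$ into $G+tG'$, where $G'y=(\partial M/\partial z_v)\delta$.

We claim that $G'y\in L$. Otherwise, choose $y_1,\dots,y_d$ whose images under $G$ form a basis of $L$. For small $t\ne0$, the vectors $(G+tG')y_i$ and $(G+tG')y/t=G'y$ are linearly independent. This contradicts the assumption.

Thus $\langle\lambda,M\delta\rangle=\sum_ew_e\delta_e\Lambda_e$ has zero derivative in $z_v$, with $\lambda$ and $\delta$ fixed. Explicitly,
$$\delta_{e(v)}\Lambda_{e(v)}=\sum_{f\text{ leaving }v}\delta_f\Lambda_f\quad(v\text{ internal}),\qquad \delta_{e(v)}\Lambda_{e(v)}=0\quad(v\text{ a fossil}). \tag{3.3}$$

*Step 2: propagation from the tips.* Fix a block $A$ with at least two leaves. Since $M\delta\in B_P$, the function $\varphi(\delta)$ is constant on $A$. Subtract this constant to get a function $\psi$ that vanishes on $A$. We show by upward induction that, for each branch $e$ of $\mathcal T[A]$ with upper end $p$,
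$$\psi_p=-u_p\delta_e,\quad\text{and }\delta\text{ equals }\delta_e\text{ on all branches of }\mathcal T[A]\text{ below }e. \tag{3.4}$$
Let $v$ be the lower end of $e$, so that $\psi_p=\psi_v-(u_p-u_v)\delta_e$.

- If $v$ is an extant tip, then $\psi_v=u_v=0$, and (3.4) holds.
- If $v$ is a fossil, then $\delta_e=0$ by (3.3), and $\psi_p=\psi_v=0$.
- If $v$ is internal, at least one branch $f$ of $\mathcal T[A]$ leaves it, and each such branch satisfies $\psi_v=-u_v\delta_f$. As $u_v\neq0$, these branches share one value $\delta_f=x$. The other branches leaving $v$ have $\Lambda_f=0$. Now (3.2) and (3.3) give $\delta_e\Lambda_e=x\Lambda_e$, so $\delta_e=x$. Hence $\psi_p=-u_vx-(u_p-u_v)x=-u_px$.

At the top node $p$ of $\mathcal T[A]$ we have $u_p\ne0$. So (3.4) shows that $\delta$ is constant on all of $\mathcal T[A]$. The constant is zero if $A$ contains a fossil, by the second case. It is also zero if $o\in A$, because then $\psi_o=0$ and $u_o=1$. Hence $\delta\in C_P$. The reverse inclusion is Lemma 2.1(ii).

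*Step 3: the dimension.* Since $B_P\subset L$, the map $M$ induces an isomorphism from $V/(V\cap C_P)$ onto $L/B_P$. This gives $\dim L=f_V(P)$. ∎

**Theorem 3.1 (Rank Formula).** *For every hypothesis $V$, the function $f_V$ has a minimizer $P^*(V)$ that refines all its other minimizers. If $z$ is generic for $V$, then*
$$\dim MV=\min_{P\text{ convex}}\big\{|P|-1+\dim V-\dim(V\cap C_P)\big\},$$
*and moreover*
$$P(MV)=P^*(V),\qquad V\cap\ker M\subset C_{P^*(V)}.$$

*Proof.* Take $z$ generic for $V$, and put $P=P(MV)$. Lemma 3.1 applies. With (3.1), it shows that $P$ minimizes $f_V$, that the minimum is $\dim MV$, and that $V\cap\ker M\subset C_P$.

Let $Q$ be any minimizer. Both inequalities in (3.1) are equalities for $Q$, so $B_Q=M(V\cap C_Q)\subset MV$. Thus $T_e\in MV$ for every $e\notin S_Q$. This means that $S_P\subset S_Q$, so $P$ refines $Q$. ∎

For a painting $c$, the formula is purely combinatorial. Merge any two regimes that have branches in the same subtree $\mathcal T[A]$, and take the transitive closure. Call a resulting class *free* if it has no branch in an anchored subtree. Let $J_c(P)$ be the number of free classes. Then $J_c(P)=\dim(V_c\cap C_P)$, and
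$$f_{V_c}(P)=r+|P|-1-J_c(P). \tag{3.5}$$
We write $P^*(c)$ for $P^*(V_c)$. Since a model of $c$ has dimension at most $r$,
$$J_c(P^*(c))\ge|P^*(c)|-1. \tag{3.6}$$

**Corollary 3.1 (Known Painting).** *On a generic tree, the optima of a given painting $c$ are identifiable if and only if $J_c(P)\le|P|-1$ for every convex partition $P$.*

*Proof.* By (3.5) and Theorem 3.1, this is the condition for $\dim MV_c=r$. ∎

There are exponentially many convex partitions, but they need not be listed. The following is proved in Appendix A.

**Proposition 3.1 (Computation).** *Given the topology, the set of fossil tips and a rational basis of $V$, the partition $P^*(V)$ can be computed in deterministic polynomial time.*

### 3.2 Equivalent Models

Define the *closure* of a hypothesis by $\overline V=V+C_{P^*(V)}$. It does not depend on the ages or on $\alpha$.

**Theorem 3.2 (Classification).** *Let $z$ be generic for $V$, $V'$ and $V+V'$.*

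(i) *$MV'\subset MV$ if and only if $V'\subset\overline V$.*

(ii) *In that case, if $\beta\in V$ and $\beta'\in V'$ satisfy $M\beta=M\beta'$, then $\beta'-\beta\in C_{P^*(V)}$.*

(iii) *$MV'=MV$ if and only if $\overline{V'}=\overline V$.*

*Proof.* Put $P=P^*(V)$. Since $MC_P\subset B_P\subset MV$, we have $M\overline V=MV$, and likewise for $V'$. This proves the "if" parts of (i) and (iii).

Suppose that $MV'\subset MV$, and let $W=V+V'$. Then $MW=MV$, so $P^*(W)=P$ by Theorem 3.1. The same theorem gives $W\cap\ker M\subset C_P$, which is (ii). Every $\beta'\in V'$ has the same image as some $\beta\in V$, so $V'\subset V+C_P$. This completes (i).

If the two models are equal, then $P^*(V')=P$. Applying (i) in both directions gives (iii). ∎

By Proposition 3.1, both equivalence and nesting of paintings are decidable in polynomial time. If $c$ and $c'$ are equivalent, then two branches in the same subtree of $P^*(c)$ share a regime under $c$ exactly when they do under $c'$. Convergence within such a subtree is thus a property of the model.

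**Remark 3.1.** For a parsimonious painting without homoplasy on an ultrametric tree, the model is $B_P$, where $P$ consists of $\{o\}$ and the groups of tips. Then $P^*(c)=P$ and $\overline{V_c}=C_P$. Theorem 3.2 reduces to the classification of Bastide et al. (2017).

To bound the ambiguity, call a proper branch $e$ *exposed* by $P$ if $e$ or $\mathrm{pa}(e)$ lies outside $S_P$. If $e$ is not exposed, these two branches lie in the same subtree, so $\Delta_e(\delta)=0$ for all $\delta\in C_P$.

**Lemma 3.2 (Exposed Branches).** *On a binary tree, a convex partition with $q+1\ge2$ blocks exposes at most $4q-1$ branches.*

*Proof.* Contract each $\mathcal T[A]$ to a vertex. The resulting tree has $q+1$ block vertices, some number $s$ of other vertices, all of degree three, and $q+s$ edges. These edges are the branches outside $S_P$. Summing degrees gives $3s+q+1\le2(q+s)$, so $s\le q-1$.

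An exposed branch inside $S_P$ must leave the top node of one of the $q$ subtrees that do not contain $o$. There are at most $2q$ such branches. The total is at most $3q+s\le 4q-1$. ∎

**Corollary 3.2 (Ambiguity Is Bounded by the Number of Regimes).** *On a generic binary tree, let $\beta$ and $\beta'$ be any two histories, with $r$ and $r'$ distinct values, that give the same law to $Y$. Then $\Delta_e(\beta)\neq\Delta_e(\beta')$ on fewer than $4(r+r')$ branches.*

*Proof.* Let $c$ and $c'$ be the paintings given by the level sets of $\beta$ and $\beta'$. Put $W=V_c+V_{c'}$ and $P=P^*(W)$. Then $\beta-\beta'\in C_P$ by Theorem 3.1, and $|P|-1=\dim B_P\le\dim W\le r+r'$. If $|P|=1$, then $C_P=\{0\}$. Otherwise apply Lemma 3.2. ∎

The corollary holds for all values of the optima and any number of shifts. Its order cannot be improved. Take an ultrametric tree with $r-1$ cherries, and give each cherry its own regime. The shift may be placed above the cherry or, rescaled, on both of its tip branches. This gives indistinguishable histories whose shifts differ on $3(r-1)$ branches.

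### 3.3 Identifiable Paintings

One ambiguity is always present on an ultrametric tree. Giving the stem another regime adds a constant to all tip means, and a translation of the optima cancels it. We therefore define
$$P_0=\begin{cases}\{\{o\},\ \{\text{all tips}\}\}&\text{if the tree is ultrametric,}\\ \{\{\text{all leaves}\}\}&\text{if it has a fossil.}\end{cases}$$
In the first case, $C_{P_0}$ consists of the histories that are constant on the proper branches. In the second, $C_{P_0}=\{0\}$.

**Definition 3.1 (Identifiable Painting).** A painting $c$ with $r$ regimes is *identifiable* if the following holds for almost every $\beta\in V_c$. Every history $\beta'$ with at most $r$ distinct values and with $M\beta'=M\beta$ satisfies $\beta'-\beta\in C_{P_0}$.

The competitor $\beta'$ may have any number of shifts, at any positions. With a fossil, identifiability means that the whole history is determined, including the ancestral optimum. Without one, it means that the regimes of all proper branches and the differences between their optima are determined.

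**Theorem 3.3 (Identifiability Criterion).** *On a generic tree, let $c$ have $r\ge2$ regimes, each containing at least two proper branches. The following are equivalent:*

(i) *$c$ is identifiable;*

(ii) *$P^*(c)=P_0$;*

(iii) *$J_c(P)<|P|-1$ for every convex partition $P$ with more blocks than $P_0$.*

*Proof.* Put $L=MV_c$. By (3.5), $f_{V_c}(P_0)=r$. If the tree is ultrametric, then $T_{e_0}=M\mathbf 1\in L$, so $\{o\}$ is a block of $P^*(c)$. Thus $P^*(c)$ always refines $P_0$.

*(ii) ⇔ (iii).* Condition (iii) says that $f_{V_c}(P)>r$ whenever $|P|>|P_0|$. If it holds, then $|P^*(c)|\le|P_0|$, so $P^*(c)=P_0$. If (ii) holds, the minimum is $r$ and every minimizer is coarser than or equal to $P_0$, which gives (iii).

*(ii) ⇒ (i).* Here $\dim L=r$. For each painting $c'$ with $L\not\subset MV_{c'}$, discard the proper subspace $\{\beta\in V_c:M\beta\in MV_{c'}\}$. This removes a null set. Let $\beta$ be a remaining history, and let $\beta'$ be a competitor with painting $c'$. Then $L\subset MV_{c'}$. Since $c'$ has at most $r$ regimes, the two models are equal. Theorem 3.2(ii) gives $\beta'-\beta\in C_{P_0}$.

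*(i) ⇒ (ii).* Suppose that $P^*(c)\ne P_0$. We construct a competitor.

First assume that $\dim L<r$, and take a non-zero $\delta\in V_c\cap\ker M$. Every element of $V_c\cap C_{P_0}$ is constant on $E$, and $M\mathbf 1\neq0$. So $\delta\notin C_{P_0}$, and the competitor $\beta+\delta$ contradicts (i).

Now assume that $\dim L=r$. Choose a branch $e\in S_{P_0}\setminus S_{P^*(c)}$. It is proper if the tree is ultrametric. Let $F$ be the rest of its regime, which contains a proper branch. The space $W=V_c+\mathbb R\mathbf 1_e$ has dimension $r+1$, and $MW=L$ because $T_e\in L$. Hence $W\cap\ker M$ is spanned by one non-zero vector $\delta$.

We claim that $\delta$ takes a value different from $\delta_e$ on some regime $F'$ that does not contain $e$. Otherwise $\delta\in V_{c''}$, where $c''$ is the painting with the two regimes $F$ and $E\setminus F$. Corollary 3.1 then gives a partition $P$ with $J_{c''}(P)\ge|P|$. The partition with one block has $J_{c''}=0$, so $J_{c''}(P)=|P|=2$. Both classes are free, so no block is anchored, and the blocks are $\{o\}$ and the set of all tips. But the subtree of all tips meets both regimes of $c''$ and merges them. This contradiction proves the claim.

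Let $c'$ be obtained by moving $e$ into $F'$. Then $V_{c'}$ is a hyperplane of $W$ that does not contain $\delta$, so $MV_{c'}=L$. Every $\beta\in V_c$ with $r$ distinct values thus has a competitor $\beta'\in V_{c'}$. The difference $\beta'-\beta$ takes different values on $e$ and on $F'$, so it is not in $C_{P_0}$. ∎

Comparing with Corollary 3.1, the weak inequalities identify the optima of a known painting, and the strict ones identify the painting too.

**Example 3.1.** Take the ultrametric tree $((1,2),3)$, with root $p$ and cherry node $v$. Without homoplasy, five allocations of two shifts all have the model $\mathbb R^3$. Now let tips 1 and 3 shift to the same regime. The model is the plane spanned by $(1,1,1)$ and $(u_v,0,u_p)$, with normal vector $(u_p,\,u_v-u_p,\,-u_v)$. It contains $T_e$ for no proper branch $e$. So $P^*(c)=P_0$, and the painting is identifiable.

The criterion has two consequences that can be checked by inspection. The first says how many fossils suffice.

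**Corollary 3.3 (One Fossil per Regime).** *On a generic tree, suppose that each of the $r\ge 2$ regimes of $c$ is carried by at least two tips, one of which is a fossil. Then $c$ is identifiable.*

*Proof.* Suppose that $P^*(c)$ has $q+1\ge2$ blocks. By (3.6), there are at least $q$ free classes. Choose $q$ of them, and a fossil tip in each. Such a tip is a singleton block, since otherwise its branch would lie in an anchored subtree. These singletons are therefore all the blocks that do not contain $o$. Each chosen class has a second tip, which must lie in the block of $o$. The class is then not free, a contradiction. So $P^*(c)=P_0$, and Theorem 3.3 applies. ∎

The *shift graph* of $c$ is the multigraph on its regimes with one edge for each shift, joining the regimes before and after it.

**Corollary 3.4 (Repeated Convergence).** *On a generic binary tree, a painting with $r\ge2$ regimes whose shift graph is $8$-edge-connected is identifiable.*

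*Proof.* A proper branch takes part in at most three shifts, and the stem in at most two. So every regime has at least two proper branches, and it suffices to check condition (iii) of Theorem 3.3. Suppose that $P$ has $q+1>|P_0|$ blocks and that $J_c(P)\ge q$.

If merging leaves $k\ge2$ classes, then at least $8k/2\ge4q$ shifts join different classes. All of them are on exposed branches, contrary to Lemma 3.2.

So there is a single class, it is free, and $q=1$. No block is anchored. The blocks are thus $\{o\}$ and the set of all tips, and there is no fossil. This means $P=P_0$, a contradiction. ∎

In this situation one fossil, anywhere on the tree, determines the ancestral optimum. Histories without homoplasy lie at the opposite extreme, since their shift graph is a tree.

### 3.4 Complexity of a Collection of Models

Penalties for model selection depend on the number of distinct models. On a binary ultrametric tree without homoplasy, this number is $\binom{2n-2-K}{K}$ for $K$ shifts (Bastide et al., 2017). It is a vanishing fraction of the number of allocations when $K\gg\sqrt n$. With convergence, the behaviour is reversed.

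**Proposition 3.2 (Most Convergent Histories Are Identifiable).** *Fix $\varepsilon>0$. Consider generic binary trees, and let $K\to\infty$ with $r\ge2$ and $(1+\varepsilon)r\log r\le K\le2n-2$. Uniformly over the trees and the sets of $K$ proper branches, a fraction $1-o(1)$ of the paintings with $r$ regimes and with shifts exactly on that set are identifiable. Put*
$$N_{K,r}=\binom{2n-2}{K}\frac{(r-1)^K}{(r-1)!}.$$
*The number of distinct models with $K$ shifts and $r$ regimes is $(1-o(1))N_{K,r}$ if the tree has a fossil. Otherwise it lies between $(1-o(1))N_{K,r}/r$ and $N_{K,r}$.*

*Proof.* Give the stem a uniform label in $\{1,\dots,r\}$. Going down the tree, draw at each of the $K$ branches a uniform label different from the current one. This gives the uniform law on $r(r-1)^K$ labellings.

Fix a set of $k\le r/2$ labels, and let $X$ count the shifts between this set and its complement. Given the previous draws, each shift is counted with probability at least $k/r$. With $x=\varepsilon/(2+2\varepsilon)$,
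$$\mathbb P(X\le7)\le x^{-7}\,\mathbb E[x^X]\le x^{-7}e^{-(1-x)kK/r}.$$
There are at most $r^k\le e^{(1-2x)kK/r}$ such sets. So the shift graph on the $r$ labels fails to be 8-edge-connected with probability at most $x^{-7}\sum_{k\ge1}e^{-xkK/r}$. This tends to zero, because the assumptions force $K/r\to\infty$.

A painting with $r$ regimes corresponds to $r!$ labellings. Corollary 3.4 now gives the first claim. It also follows that there are at most $N_{K,r}$ paintings, of which $(1-o(1))N_{K,r}$ have an 8-edge-connected shift graph. By Theorem 3.2, two of the latter are equivalent only if they are equal or, on an ultrametric tree, differ only in the regime of the stem. ∎

**Remark 3.2 (Role of the Assumptions).** The possible dates of the shifts must be known. If they are free parameters on an ultrametric tree, each product $\Delta(1-e^{-\alpha a})$ varies in an interval, and convergence imposes no additional equation on a single trait. Also, fossil ages are separate free coordinates. We make no claim for fossils constrained to have exactly the same age.

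## 4 Statistical Inference

There are exponentially many paintings, so distinct models might be too close to be separated at any fixed noise level. We show that on the usual random trees, close means force most shifts to be close.

**Random Trees.** We consider a coalescent point process. The ages $H_1,\dots,H_{n-1}$ of the internal nodes are independent and identically distributed. All tips are extant, and tips $i<j$ have their last common ancestor at age $\max(H_i,\dots,H_{j-1})$. We assume that, for some $D\ge1$ and $\kappa\in(0,1]$, the variables $u_v=1-e^{-\alpha H_v}$ satisfy
$$\mathbb P(u_v\in I)\le D|I|^\kappa\quad\text{for every interval }I. \tag{4.1}$$
The tree is then almost surely binary.

A reconstructed constant-rate birth–death tree, conditioned on $n$ and on its time of origin $t$, has this form, and $H_v$ has a bounded density on $[0,t]$ (Lambert and Stadler, 2013). So (4.1) holds with $\kappa=1$. For a Yule tree of rate $b$, the density is $be^{-bh}/(1-e^{-bt})$. One may then take $\kappa=\min(1,b/\alpha)$ and $D=\max(1,b/\alpha)/(1-e^{-bt})$, which remain bounded as $t$ grows.

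**Estimator.** Let $\mathcal H_r$ be the set of histories with at most $r$ distinct values, all in $[-1,1]$. The bound fixes the unit of the trait, and the number of shifts is unrestricted. Write $\|x\|^2=x^TR^{-1}x$. For known $\alpha$, a maximum likelihood estimator is
$$\hat\beta\in\operatorname*{argmin}_{\beta'\in\mathcal H_r}\|Y-M\beta'\|^2 .$$
Let $\mathrm{err}_\theta(\beta,\beta')$ be the number of branches $e$, not incident with the root, such that $|\Delta_e(\beta)-\Delta_e(\beta')|>\theta$.

**Theorem 4.1 (Stable Recovery).** *Let $\varepsilon,\theta\in(0,1)$, and put*
$$\ell=\lceil\log_2(2/\varepsilon)\rceil,\qquad\rho=\Big(\frac{\theta\varepsilon^3}{10^4Dr^{13}}\Big)^{16/\kappa},\qquad\eta=\rho^{\ell+1}.$$
*Assume (4.1) and $n\ge64(\ell+1)r/(\kappa\varepsilon)$. With probability at least $1-e^{-\varepsilon n/2}$, the tree has the following two properties.*

(i) *All $\beta,\beta'\in\mathcal H_r$ with $\mathrm{err}_\theta(\beta,\beta')\ge\varepsilon n$ satisfy $\|M\beta-M\beta'\|^2\ge\varepsilon n\eta^2/32$.*

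(ii) *If $\gamma\le\sqrt\varepsilon\,\eta/26$, then for every true history $\beta\in\mathcal H_r$,*
$$\mathbb P_\beta\big(\mathrm{err}_\theta(\hat\beta,\beta)<\varepsilon n\big)\ge1-e^{-n}.$$

The proof is in Appendix B.

**Remark 4.1.** The admissible noise level does not depend on $n$ or on the number of shifts. The true history may be chosen after seeing the tree, and may have a shift on every branch. Some bound on $r$ of order $n$ is needed, since $n$ regimes fit any data exactly.

**Remark 4.2.** The constants are very conservative and are not meant for numerical use. The theorem concerns the global maximizer of the likelihood, for which we give no efficient algorithm.

## Appendix A. Proof of Proposition 3.1

We adapt the local search of Geelen (1999). Let $N=n(|E|+2)+1$, and give the free coordinates values in $\{2,\dots,N+1\}$. These values need not correspond to actual ages. Put $L(z)=M(z)V$ and
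$$\Phi(z)=\big(\dim L(z),\ |S_{P(L(z))}|\big).$$
As long as a change of one coordinate within this range increases $\Phi$ in lexicographic order, make such a change. There are at most $(n+1)(|E|+1)$ changes. Each is found by polynomially many rank computations on rational matrices of polynomial size. At the final point $z$, return $P=P(L(z))$.

We first check that $z$ satisfies the assumption of Lemma 3.1. Suppose that some real change of $z_v$ increases $\dim(L(z)+B_P)$. Consider, as functions of $z_v$, the dimensions of the $|E|+2$ spaces
$$L(z),\qquad L(z)+B_P,\qquad L(z)+\mathbb RT_e\quad(e\in E).$$
Each is maximal for all but at most $n$ values of $z_v$, because minors have degree at most $n$. One of the $N$ allowed values therefore maximizes them all. At that value, $\dim L$ has not decreased. If it is unchanged, then every $T_e$ that was outside $L$ is still outside. Moreover $B_P\not\subset L$, so one more $T_e$ is outside. In either case $\Phi$ has increased, a contradiction.

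Lemma 3.1 gives $\dim L(z)=f_V(P)$. The generic dimension is at least $\dim L(z)$, and at most $f_V(P)$ by (3.1). So it equals both, $P$ is a minimizer, and $S_{P^*(V)}\subset S_P$.

Conversely, let $e\in S_P$. Then $\dim(L(z)+\mathbb RT_e)$ exceeds the generic dimension of $MV$. Now $\mathbb RT_e=B_Q$, where $Q$ is the partition of the leaves into the two sides of $e$. So the same excess occurs at a generic point, and $e\in S_{P^*(V)}$. Hence $P=P^*(V)$. ∎

## Appendix B. Proof of Theorem 4.1

We compare tips along disjoint paths, a classical device in comparative biology (Felsenstein, 1985; Maddison, 2000). For a path $\pi$ from tip $i$ to tip $j$ and $x\in\mathbb R^n$, write $x[\pi]=x_j-x_i$. If $\pi$ has successive branches $g_0,\dots,g_m$ and internal nodes $v_1,\dots,v_m$, summation by parts in (2.1) gives
$$(M\delta)[\pi]=\sum_{h=1}^m u_{v_h}(\delta_{g_h}-\delta_{g_{h-1}}). \tag{B.1}$$

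**Lemma B.1 (Disjoint Contrasts).** *On an ultrametric tree, node-disjoint paths $\pi_1,\dots,\pi_k$ between tips satisfy $\sum_hx[\pi_h]^2\le2\|x\|^2$ for all $x$.*

*Proof.* Write $x[\pi]=b_\pi^Tx$. Then $b_\pi^TRb_\pi\le2$. Given two disjoint paths, name them $\pi$ and $\pi'$ so that the top node of $\pi$ does not descend from that of $\pi'$. Then $\pi$ avoids the whole clade rooted at the top of $\pi'$. Each end of $\pi$ is thus equally far from the two ends of $\pi'$, and $b_\pi^TRb_{\pi'}=0$. Apply Bessel's inequality to $R^{-1/2}x$ and the orthogonal vectors $R^{1/2}b_{\pi_h}$. ∎

**Lemma B.2 (Packing).** *In a binary tree, mark $j$ internal nodes other than the root, and designate one branch leaving each. There are at least $j/4$ node-disjoint paths between tips, each of which contains both the designated branch of some marked node and the branch above that node.*

*Proof.* We use induction on $j$. Let $v$ be a marked node at maximal depth, counted in branches, and let $p$ be its parent. Take a path that starts at a tip below the designated branch of $v$, rises to $p$, and descends through the other child of $p$. The clade of $p$ contains at most three marked nodes. If $p$ is the root, we are done.

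Otherwise delete this clade and the branch above it, and let $p'$ be the parent of $p$. If $p'$ is not the root, suppress it and drop its mark. If it is the root, make its remaining child the new root and drop the mark of that child. At most four marks are lost in all. The paths obtained by induction in the smaller tree lift to paths of the required kind that avoid the clade of $p$. ∎

*Proof of Theorem 4.1.* Put $\theta_h=\theta\rho^h$ and $s_h=3r^2\theta_{h+1}$. Note that $\rho\le\theta/3$ and $2s_h\le\theta_h/2$.

*Step 1: a good event for the ages.* Fix integers $0\le h<\ell$ and $j\ge\varepsilon n/2$, and let $k=\lceil j/4\rceil$. A *family of type $(h,j)$* is a set of $k$ linear forms in $u_1,\dots,u_{n-1}$ obtained as follows.

- Choose two lists of $r$ numbers in $\theta_{h+1}\mathbb Z\cap[-1,1]$. Let $\Gamma$ be the set of differences between a member of the first list and a member of the second.
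- Choose at most $3j$ indices in $\{1,\dots,n-1\}$, and a non-crossing partition of them into $k$ parts.
- Give each chosen index a coefficient in $\Gamma-\Gamma$. Each part defines one form, which is required to have a coefficient of modulus at least $\theta_h/2$.

The number of pairs of lists is at most
$$(3/\theta_\ell)^{2r}\le\rho^{-2r(\ell+1)}\le\rho^{-\kappa j/16},$$
by the assumption on $n$. The number of index sets is at most $(en/3j)^{3j}$ if $3j\le n$, and at most $2^n$ otherwise. In both cases it is at most $(2/\varepsilon)^{3j}$. There are at most $4^{3j}$ non-crossing partitions and $(r^4)^{3j}$ choices of coefficients. So there are at most $\rho^{-\kappa j/16}(8r^4/\varepsilon)^{3j}$ families.

The forms of a fixed family involve disjoint variables, so they are independent. In one form, condition on all variables except one with a large coefficient. By (4.1), the form has modulus at most $3s_h$ with probability at most
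$$D(12s_h/\theta_h)^\kappa\le p_0:=36Dr^2\rho^\kappa\le1 .$$
Call the family *bad* if this happens for at least half of its forms. This has probability at most $2^kp_0^{k/2}\le2^jp_0^{j/8}$. Some family of type $(h,j)$ is therefore bad with probability at most
$$\Big[2\,(8r^4/\varepsilon)^3\,(36Dr^2)^{1/8}\,\rho^{\kappa/16}\Big]^j\le5^{-j}.$$
Summing over $h$ and $j$ gives at most $\tfrac54\ell\,5^{-\varepsilon n/2}$. This is at most $e^{-\varepsilon n/2}$, because $\varepsilon n\ge64\ell$. From now on, assume that no family is bad.

*Step 2: choice of a scale.* Let $\beta,\beta'$ be as in (i), and put $\delta=\beta-\beta'$. Let $X_h$ be the set of non-root internal nodes with an outgoing branch $e$ such that $|\Delta_e(\delta)|>\theta_h$. These sets increase with $h$. We have $|X_0|\ge\varepsilon n/2$ and $|X_\ell|<n$. By the choice of $\ell$, there is an $h<\ell$ with $|X_{h+1}|\le2|X_h|$. Put $j=|X_h|$, and let $X$ consist of $X_{h+1}$ and the root. Then $|X|\le3j$.

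*Step 3: rounding.* Group the branches into regions, joining two branches whenever they share an internal node outside $X$. The vector $\delta$ has at most $r^2$ values. Within a region, its values are linked by steps of size at most $\theta_{h+1}$, so their range is at most $r^2\theta_{h+1}$.

Choose one branch in each region, and round its values under $\beta$ and $\beta'$ towards zero to $\theta_{h+1}\mathbb Z$. Let $\bar\delta$ equal the difference of the rounded values on the whole region. Then $|\delta_e-\bar\delta_e|\le s_h$ for all $e$. The rows of $M$ are probability vectors, so for every path $\pi$ between tips,
$$\big|(M\delta)[\pi]-(M\bar\delta)[\pi]\big|\le2s_h. \tag{B.2}$$

*Step 4: separation.* Mark the nodes of $X_h$, and designate at each a branch with $|\Delta_e(\delta)|>\theta_h$. Lemma B.2 gives $k=\lceil j/4\rceil$ disjoint paths. By (B.1), each contrast $(M\bar\delta)[\pi]$ is a linear form in the variables $u_v$, $v\in X\cap\pi$. Its coefficients lie in $\Gamma-\Gamma$, where $\Gamma$ is built from the rounded values of $\beta$ and $\beta'$. At a marked node, it has a coefficient of modulus at least $\theta_h-2s_h\ge\theta_h/2$.

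The sets $X\cap\pi$ are non-crossing. Indeed, of two disjoint paths, one lies in a clade that the other avoids, and the internal nodes of a clade form an interval of $\{1,\dots,n-1\}$.

These forms thus make up a family of type $(h,j)$, which is not bad. By (B.2), more than $k/2$ of the paths satisfy $|(M\delta)[\pi]|>s_h\ge\eta$. Lemma B.1 gives
$$\|M\delta\|^2\ge k\eta^2/4\ge\varepsilon n\eta^2/32 ,$$
which proves (i).

*Step 5: the estimator.* By the definition of $\hat\beta$ and the triangle inequality, $\|M\hat\beta-M\beta\|\le2\|Y-M\beta\|$. The variable $\|Y-M\beta\|^2/\gamma^2$ has law $\chi^2_n$. Laurent and Massart (2000, Lemma 1) show that $\mathbb P(\chi_n^2\ge n+2\sqrt{nx}+2x)\le e^{-x}$ for $x>0$. Taking $x=n$, we get with probability at least $1-e^{-n}$
$$\|M\hat\beta-M\beta\|^2\le20\gamma^2n<\varepsilon n\eta^2/32 .$$
Statement (ii) now follows from (i). ∎
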